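# The Original CFR Bound Is Tight, up to a Constant, at Every Iteration of a Single Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) is the standard method for solving zero-sum extensive games. Zinkevich, Johanson, Bowling and Piccione proved that $T$ iterations leave an equilibrium gap of $O(N\sqrt{A/T})$ when payoffs are bounded and each player has at most $N$ information sets with at most $A$ actions. We show that one game can follow this bound forever. For every $A\ge4$ and every $N$ above an absolute constant, we construct a game on which their algorithm (regret matching, simultaneous updates, uniform averaging, exact arithmetic) has gap $\Theta(\min\{1,N\sqrt{A/T}\})$ in self-play for every $T\ge1$. The game does not depend on $T$. Hence neither the factor $N$ nor the factor $\sqrt A$ can be reduced, even after an arbitrarily long burn-in that depends on the game.

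## 1 Introduction

CFR [1] runs a separate copy of regret matching [2] at every information set. Its analysis bounds the regret of each copy against an adversary and then adds the bounds. Both steps look pessimistic. In self-play the opponent is another copy of CFR, and there is no evident reason for a constant fraction of the information sets to be at their worst together.

One can ask for two kinds of lower bound. The first fixes a horizon and then designs a game for it. This leaves open the possibility that on each particular game the factor $N\sqrt A$ belongs to a transient, after which convergence is much faster. The second fixes the game and lets the algorithm run, as a user of CFR does.

This paper proves a lower bound of the second kind, which matches the guarantee of [1] in $N$, $A$ and $T$ together. Player 1 has long chains of decisions that can overlook a large reward, provided that they are regularly exposed to noise. Player 2 has only a constant number of information sets, and its own CFR updates generate both the noise and the reward. The reward comes from the beat between two cycles of nearly equal frequency.

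Section 2 gives the background. Section 3 states the main theorem and introduces the chains. Section 4 handles the first $O(N^2A)$ iterations with a small poker game, and Section 5 handles all later ones. The longer proofs are in the appendix.

## 2 Games, Self-Play, and Regret

Throughout, $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ hide absolute constants unless a subscript indicates otherwise.

### 2.1 The Equilibrium Gap

All games are finite, two-player and zero-sum, with perfect recall. Let $u$ be the payoff to player 1. The **gap** of a profile $\sigma$ is

$$\operatorname{gap}(\sigma)=\max_{\sigma_1'}u(\sigma_1',\sigma_2)-\min_{\sigma_2'}u(\sigma_1,\sigma_2').$$

An $\epsilon$-Nash equilibrium has gap at most $2\epsilon$. Given profiles $\sigma^1,\dots,\sigma^T$, let $\bar\sigma^T$ be their uniform average in realization plans. Let $\mathrm{Reg}_i(T)$ be player $i$'s total regret against the best fixed strategy. Bilinearity gives

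$$T\operatorname{gap}(\bar\sigma^T)=\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T).\tag{1}$$

### 2.2 Counterfactual Regret Minimization

The **counterfactual value** of an action at an information set is its expected payoff, with each history weighted by the probability that chance and the opponent play to it. Let $r^t(a)$ be the counterfactual value of $a$ under $\sigma^t$, minus that of the current mixture at the information set. Put $R^t=r^1+\dots+r^t$.

On iteration $t+1$, CFR plays in proportion to the positive part $(R^t)^+$, and uniformly if that part is zero. Both players update simultaneously, without sampling. In this paper, CFR always means this algorithm.

**Theorem 1** ([1, Theorem 4], with Equation 1) *If payoffs lie in $[-1,1]$ and each player has at most $N$ information sets with at most $A$ actions, then $\operatorname{gap}(\bar\sigma^T)\le4\min\{1,N\sqrt{A/T}\}$.*

Scaling all values at an information set by a positive constant does not change its play. If one of two actions is strictly worse on every iteration, it is never played after the first. We also need the following fact about the **norm** $\nu(t)=\|(R^t)^+\|_2$. Monotonicity of such norms is a known tool; see [11].

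**Lemma 2** *At every information set,*

$$\sum_{a:\ R^{t-1}(a)\ge0,\ R^t(a)\ge0}r^t(a)^2\ \le\ \nu(t)^2-\nu(t-1)^2\ \le\ \|r^t\|_2^2 .$$

*In particular, $\nu$ never decreases, and $\max_aR^t(a)\ge0$ for all $t$.*

**Proof:** The quantity $((x+r)^+)^2-(x^+)^2-2x^+r$ lies in $[0,r^2]$, and equals $r^2$ when $x,x+r\ge0$. Sum over the actions and use $\langle(R^{t-1})^+,r^t\rangle=0$. For the last claim, the first nonzero $r^t$ has mean zero, so it makes $\nu$ positive. ■

### 2.3 Earlier Bounds

Theorem 1 has been refined using the shape of the game tree [3, 4, 5]. In particular, Zhou et al. [5] obtain $O(\sqrt{NDA/T})$ for trees of depth $D$. A game that matches Theorem 1 must therefore have depth of order $N$, as ours does.

Lower bounds against adversarial payoffs are known for arbitrary algorithms [5, 6, 7]. The optimal average regret in that model is of order $\sqrt{\log V/T}$, where $V$ counts reduced pure strategies [7]. In our games $V$ is polynomial in $NA$, and multiplicative weights [13] achieves gap $O(\sqrt{\log(NA)/T})$. Our lower bound is thus specific to CFR.

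For self-play on fixed games, the closest published work we know concerns the exponent of $T$. Burch [4] and Brown and Sandholm [8] discuss slow convergence of regret matching variants on small games. Bailey and Piliouras [9] obtain $\Theta(\sqrt T)$ regret for gradient descent on matching pennies by following its outward spiral, and we analyze cycles in a similar spirit. Abernethy, Lazarsfeld and Wibisono [10] build fixed games on which fictitious play is slow.

## 3 Ladders

Our main result is a converse to Theorem 1 in which the game is chosen before $T$.

**Theorem 3** *There are absolute constants $c>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $A\ge4$ there is a game with payoffs in $[-1,1]$, at most $N$ information sets per player and at most $A$ actions at each, on which CFR satisfies*

$$\operatorname{gap}(\bar\sigma^T)\ \ge\ c\min\{1,\ N\sqrt{A/T}\}\qquad\text{for every }T\ge1 .$$

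*Player 2 has $O(1)$ information sets, and every payoff is a rational number with $O(\log NA)$ bits.*

Both parts of the construction use the same structure.

**Definition 4** *A **ladder** of height $h$ and width $m$ is a sequence of information sets of player 1, called **rungs**, visited in the order $h,h-1,\dots,1$. Each rung offers:*

- *$m$ **stops** of type $+1$ and $m$ stops of type $-1$, which end the game;*
- *one action, **wait**, which leads to the next rung or, from rung 1, to a terminal **prize**;*
- *optionally, $m$ **duds**, which also end the game.*

*On iteration $t$, a stop of type $x$ has counterfactual value $xs_t$ and the prize has value $y_t$. A dud has value $-B$, where $B\ge|s_t|,|y_t|$ for all $t$.*

Let $S_t$ and $Y_t$ be the partial sums of $s_t$ and $y_t$. Let $V_k(t)$ be the total counterfactual value earned at rung $k$, with $V_0(t)=Y_t$, and define

$$g_k(t)=|S_t|-V_k(t).$$

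At rung $k$, the two types of stop have regrets $g_k$ and $g_k-2|S|$, and waiting has regret $g_k-g_{k-1}$. Duds never have positive regret. Write $\nu_k$ for the norm at rung $k$.

**Lemma 5** *(a) Whenever $\nu_k>0$,*

$$g_k\ge\min\Big\{\frac{\nu_k}{2\sqrt m},\ g_{k-1}+\frac{\nu_k}{\sqrt2}\Big\}.$$

*(b) If $g_k\ge2|S|$ at times $t-1$ and $t$, then $\nu_k(t)^2\ge\nu_k(t-1)^2+2ms_t^2$.*

**Proof:** We have $\nu_k^2\le2m(g_k^+)^2+((g_k-g_{k-1})^+)^2$. One of the two terms is at least $\nu_k^2/2$, which gives (a). In (b), all $2m$ stops count in Lemma 2. The instantaneous regrets of the two types differ by $2s_t$, so their squares sum to at least $2s_t^2$. ■

By (b), $t$ iterations of noise can give a rung norm of order $\sqrt{mt}$. The rung cannot abandon its stops until waiting alone has that much regret. These waiting regrets add along the ladder, so a total prize of order $h\sqrt{mt}$ can go uncollected.

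## 4 Application to a Poker Game

Player 2 is dealt one of three cards uniformly at random, and publicly checks or bets. A check ends the game. After a bet, player 1 acts in a ladder without duds and does not see the card. The payoffs to player 1 are as follows.

| Card | Check | Bet, stop of type $x$ | Bet, prize |
|---|---|---|---|
| bluff | $0$ | $2x$ | $0$ |
| strong | $2$ | $-x$ | $\gamma$ |
| weak | $-42$ | $41x$ | $0$ |

Player 1 should always wait. However, player 2's bluffing frequency cycles, and this supplies the noise that keeps player 1 from doing so.

**Theorem 6** *Let $h,m\ge1$ and $0<\gamma\le2^{-26}$. In this game, CFR has $\operatorname{gap}(\bar\sigma^T)\ge\gamma/9$ for every $T\le2^{-29}h^2m/\gamma^2$.*

A constant prize is eventually found, so this mechanism covers only an initial range of iterations.

## 5 A Game That Stays Hard

For later iterations we need a total prize of order $h\sqrt{mt}$ at all times. Yet the prize in each ladder must also be negative for a constant fraction of the time, so that its rungs can gain norm. We use three ladders, whose total prizes are projections of one slowly rotating vector.

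Player 1 will never enter these ladders after the first iteration. They still accumulate counterfactual regret, but they have no effect on player 2. This lets us analyze player 2 separately.

### 5.1 Rotors

For $\alpha\in[\frac12,1]$, put $(\omega_0,\omega_1,\omega_2,\omega_3)=(1,\alpha,\alpha,1)$, with indices modulo 4. The **$\alpha$-rotor** is the symmetric zero-sum game on actions $0,1,2,3$ in which $j+1$ wins $\omega_j$ from $j$. Equal and opposite actions tie. If both players use the mixture $w$, each has instantaneous regrets

$$r(j)=\omega_{j-1}w_{j-1}-\omega_jw_{j+1}.\tag{2}$$

Let $\xi_\alpha^1,\xi_\alpha^2,\dots$ be the mixtures that regret matching produces from Equation 2 when $(0,16,0,-16)$ is added to the first regret vector.

They approach the following closed curve $\Xi_\alpha$, of period 1. Divide $[0,1]$ into arcs $0,1,2,3$ with lengths proportional to $1/\omega_j$. At relative position $v\in[0,1]$ in arc $j$, the curve puts weight

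$$\chi(v)=\frac12+\frac{2v-1}{2\sqrt{2-(2v-1)^2}}$$

on action $j+1$ and the rest on $j$. Note that $\chi$ is a smooth diffeomorphism of $[0,1]$.

**Lemma 7** *For $t\ge2$, $\xi_\alpha^t$ lies on the curve $\Xi_\alpha$. There are absolute constants $t_0,\lambda_1>0$ and a $C^1$, piecewise $C^2$ function $\varphi_\alpha$ on $[t_0,\infty)$ such that*

$$\xi_\alpha^t=\Xi_\alpha(\varphi_\alpha(t))+O(t^{-1/2}),$$

$$\varphi_\alpha'(t)=\lambda_\alpha t^{-1/2}+O(t^{-1}),\qquad\varphi_\alpha''(t)=-\tfrac12\lambda_\alpha t^{-3/2}+O(t^{-2}),$$

*where $\lambda_\alpha=\lambda_1\cdot2\sqrt\alpha/(1+\alpha)$.*

### 5.2 Noise and Beats

A rapidly oscillating polynomial of one rotor gives noise with small partial sums.

**Lemma 8** *There is an absolute $b_0>0$ with the following property. For every $\epsilon>0$ there is a rational polynomial $G$ such that $s_t=G(\xi_1^t)$ satisfies $s_1=0$, $|s_t|\le1$, and:*

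*(a) $|S_t|\le\epsilon\sqrt t+O_\epsilon(1)$;*

*(b) $\sum_{v\in I}s_v^2\ge b_0|I|-O_\epsilon(\sqrt t)$ for every interval of integers $I\subseteq[1,t]$.*

A product of two rotors gives the slowly rotating vector. For an integer $J\ge3$, put

$$K=2J(J+1),\qquad\alpha=\frac{J^2}{(J+1)^2},\qquad\text{so that}\quad\frac{\lambda_\alpha}{\lambda_1}=\frac K{K+1}.\tag{3}$$

**Lemma 9** *There are a polynomial $F$ over $\mathbb Q(i)$ and an integer $C_1$ such that the following holds for all sufficiently large $J$. Let*

$$z_t=F(\xi_1^t)\overline{F(\xi_\alpha^t)},\qquad Z_t=z_1+\dots+z_t,\qquad t_*=C_1K^2 .$$

*Then $z_1=0$, $|z_t|\le2$, and:*

*(a) $|Z_t|\asymp K\sqrt t$ for all $t\ge t_*$;*

*(b) for every complex $\zeta\ne0$ and every $t$, the set $\{v\le t:\ v\le t_*\text{ or }\operatorname{Re}(\zeta Z_v)\le0\}$ contains $n=O(1+\sqrt t/K)$ disjoint intervals of integers of total size at least $t/12-n$.*

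### 5.3 The Game

The parameters $\epsilon$, $B$ and $J$ are fixed in Section A.6. Let $d$ bound the degrees of $F$ and $G$. A polynomial $P(w)$ of degree at most $d$ is the expectation of a function $\hat P$ of $d$ independent draws from $w$. To obtain $\hat P$, replace each monomial $w_{j_1}\cdots w_{j_n}$ by the indicator that the first $n$ draws are $j_1,\dots,j_n$.

Each player makes the following moves in order, remembering its own moves and seeing none of the opponent's.

1. It chooses whether to **kick**.
2. It makes $d$ moves in the $1$-rotor and then $d$ moves in the $\alpha$-rotor.
3. Player 2 chooses to **run** or to **halt**. Player 1 either stays **out** or enters one of three ladders with duds, each of height $h$ and width $m$.

Let $\hat s$ be $\hat G$ of player 2's first $d$ rotor moves. Let $\hat z$ be $\hat F$ of those moves times the conjugate of $\hat F$ of the other $d$. Put $(\zeta_1,\zeta_2,\zeta_3)=(2,-1+i,-1-i)$. The payoff is the sum of these transfers between the players:

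- Each rotor move is scored against the opponent's move in the same position.
- If the opponent kicked, a player receives 32 for each of its rotor moves equal to 1 and pays 32 for each equal to 3.
- For running, player 2 pays $1/(2t_*)$, and receives 4 if player 1 kicked.
- For staying out, player 1 receives $6B$ if player 2 kicked.
- In ladder $j$, player 1 receives $x\hat s$ for a stop of type $x$, $-B$ for a dud, and $\operatorname{Re}(\zeta_j\hat z)-4\cdot\mathbf 1[\text{run}]$ for the prize.
- A player who kicks pays a constant fee that exceeds the range of the sum of the preceding terms.

Kicks occur only on the first iteration, and they start the rotors. Running keeps the prizes negative until Lemma 9(a) applies.

**Theorem 10** *There are absolute constants $c,C>0$ such that, whenever $h\sqrt m\ge C$, the parameters can be chosen as follows. Payoffs are rationals in $[-C,C]$ with $O(\log hm)$ bits. Players 1 and 2 have at most $Ch$ and $C$ information sets, with at most $3m+1$ actions. CFR has*

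$$\operatorname{gap}(\bar\sigma^T)\ge c\,h\sqrt{m/T}\qquad\text{for every }T\ge Ch^2m .$$

## 6 Conclusion

On one game, the guarantee of [1] describes the entire convergence curve of CFR up to a constant factor. Consequently, any bound of the form $f(N,A)/\sqrt T+o(1/\sqrt T)$ needs $f(N,A)=\Omega(N\sqrt A)$ for $N\ge N_0$ and $A\ge4$, however the second term depends on the game.

Our constants are very small, and the construction uses exact symmetries. We have not proved the same statement for generic payoffs, for alternating updates, or for CFR+.

## References

[1] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NIPS*, 2007.

[2] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68, 2000.

[3] M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. In *NIPS*, 2009.

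[4] N. Burch. *Time and Space: Why Imperfect Information Games are Hard*. PhD thesis, University of Alberta, 2017.

[5] Y. Zhou, T. Ren, J. Li, D. Yan, and J. Zhu. Lazy-CFR: fast and near-optimal regret minimization for extensive games with imperfect information. arXiv:1810.04433, 2018.

[6] Z. Fan, C. Kroer, and G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. In *NeurIPS*, 2024.

[7] A. Soleymani, Z. Fan, L. Ratliff, P. Jaillet, and G. Farina. Tropical Gaussian anticoncentration: optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877, 2026.

[8] N. Brown and T. Sandholm. Solving imperfect-information games via discounted regret minimization. In *AAAI*, 2019.

[9] J. Bailey and G. Piliouras. Fast and furious learning in zero-sum games: vanishing regret with non-vanishing step sizes. In *NeurIPS*, 2019.

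[10] J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[11] B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence. Preprint, 2025.

[12] B. Li and L. Huang. Why alternation speeds up counterfactual regret minimization? arXiv:2610.21970, 2026.

[13] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

## A Appendix

### A.1 Proof of Theorem 3

Take $C\ge1$ from Theorem 10, and put $m=\lfloor(A-1)/3\rfloor$ and $h=\lfloor N/(2C)\rfloor$. Choose an absolute rational $\gamma\in(0,2^{-26}]$ with $2^{-29}/\gamma^2\ge C$.

A public fair coin selects the game of Theorem 6 or the game of Theorem 10. CFR runs on each as it would alone, and the gap is the mean of the two gaps. The first gap is at least $\gamma/9$ for $T\le Ch^2m$, and the second is $\Omega(N\sqrt{A/T})$ afterwards. The size bounds hold for large $N_0$. Finally, divide all payoffs by an absolute constant. ■

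### A.2 Proof of Theorem 6

We drop the chance factor $1/3$ from all counterfactual values. From iteration 2 on, player 2 bets the strong card and checks the weak one. Thus $s_1=21$, and $s_t=2q_t-1$ for $t\ge2$, where $q_t$ is the probability of betting the bluff card. Also $0\le y_t\le\gamma$.

Let $x_t$ be the expected type of player 1's stop, counting the prize as 0, and let $\pi_t$ be the probability of waiting at every rung. Define

$$X_t=\sum_{v\le t}x_v,\qquad W_t=\sum_{v\le t}s_vx_v,\qquad\Pi_t=\sum_{v\le t}y_v\pi_v .$$

Since $V_h=W+\Pi$,

$$W=|S|-g_h-\Pi.\tag{4}$$

We have $x_1=0$. With the bluff card, the regrets for betting and checking are $W-X$ and $W+X$. Hence $s_{t+1}X_t\le0$, and Lemma 2 gives $W_t+|X_t|\le2\sqrt t$. Since $s_2=0$ and $x_2>0$, one of these two regrets is positive at time 2, and so at all later times. Equation 4 now gives

$$2|S_t|\le g_h(t)\quad\Longrightarrow\quad X_t\ne0\ \text{ and }\ s_{t+1}=-\operatorname{sign}X_t.\tag{5}$$

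The premise is false at $t=1$.

Put $\kappa=\lfloor2^{-17}\sqrt m/\gamma\rfloor\ge512$, $n^*=\kappa\lceil h/2\rceil$ and $t_n=1+2^{10}(n^2-160^2)$. We prove by induction that, for $160\le n\le n^*$,

$$\nu_k(t_n)\ge\tfrac18\sqrt m\,\min\{n,\kappa k\}\qquad\text{for all }k.\tag{6}$$

The case $n=160$ follows from $g_k(1)\ge20$. Assume Equation 6 up to some $n<n^*$, and consider times $t\in[t_n,t_{n+1}]$. Call rung $k$ *active* if $\kappa k>n$. Only active rungs need to gain norm.

**Step 1: active rungs often stop.** Let $M=\sqrt m\,n/8$ and let $k$ be active. Then

$$\gamma t\le2^{10}\gamma(n+1)^2\le2^{11}\gamma n\kappa k\le Mk/8,\tag{7}$$

and $\nu_j(t)\ge Mj/k$ for $j\le k$. Starting from $g_0\ge-\gamma t$, Lemma 5(a) gives

$$g_{k-1}\ge\min\Big\{0,\ -\frac{Mk}8+\frac{M(k-1)}{2\sqrt2}\Big\}\ge-\frac M8 .$$

One more application gives $g_k\ge n/16$. The regret for waiting is therefore at most $g_k(1+\sqrt m/4)$, while $m$ stops have regret $g_k$. So on iteration $t+1$, rung $k$ waits with probability at most

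$$\frac{1+\sqrt m/4}{m+1+\sqrt m/4}\le\frac2{3\sqrt m}.\tag{8}$$

The bound $2/(3\sqrt m)$ also holds on iteration 1.

**Step 2: the oscillation is bounded.** All rungs $k\ge\lceil h/2\rceil$ have been active throughout. Hence $\pi_v\le(2/3)^{h/2}/\sqrt m\le2/(h\sqrt m)$ for all $v\le t$. By Equation 7 with $k=h$, we get $\Pi_t\le n/32$.

Let $H=128(n+1)\ge4\sqrt t$. We have $\nu_h(1)^2\le21^2m+1$, and each later iteration adds at most $4(2m+1)\le12m$. So $g_h^2\le\nu_h^2/m\le21^2+12t\le H^2$. By Equation 4,

$$|X_t|\le2\sqrt t-W_t\le2\sqrt t+g_h+\Pi_t\le2H .$$

**Step 3: $S$ returns to $[-1,1]$.** Consider consecutive times in $[t_n,t_{n+1})$ at which $|S_t|>1$. The sign of $S$ is constant on them. Suppose it is positive; the other case is symmetric. Every rung weakly prefers type $+1$, so $X$ is nondecreasing.

At times with $2S_t\ge g_h$, the top rung does not use type $-1$, so $x_{t+1}\ge1/3$. There are at most $12H$ such times.

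At the other times, $1<S_t<H/2$ and Equation 5 applies. While $X<0$, $S$ is nondecreasing and rises by 1 after each such time. While $X>0$, $S$ is nonincreasing and falls by 1 after each such time. So there are at most $H$ of them.

Since $13H+n\le t_{n+1}-t_n$, some $t'\in[t_n,t_{n+1}-n]$ has $|S_{t'}|\le1$.

**Step 4: active rungs gain norm.** Let $\ell=\lceil(2n+1)/128\rceil$. On $[t',t'+\ell]$ we have $|S|\le\ell+1\le n/32$, so $g_k\ge2|S|$ for every active $k$. By Equation 5, each of these $\ell$ steps has $|s|=1$. Lemma 5(b) adds at least $2m\ell\ge m(2n+1)/64$ to $\nu_k^2$. This proves Equation 6 for $n+1$.

**Step 5: the gap.** We have $t_{n^*}\ge\frac34\,2^{10}(n^*)^2\ge2^{-29}h^2m/\gamma^2$. Until this time $\pi_t\le2/3$ by Equation 8, and the same holds for the average strategy.

Always waiting guarantees player 1 a payoff of $(\gamma-42)/3$. Now let player 2 bet the strong card, check the weak card, and bet the bluff card with probability $1/2$. This holds player 1's average strategy to at most $(2\gamma/3-42)/3$. The difference is $\gamma/9$. ■

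### A.3 Proof of Lemma 7

Both Equation 2 and the added vector satisfy $r(j+2)/\omega_{j+1}=-r(j)/\omega_j$. The cumulative regrets therefore satisfy it too.

**Quarters.** Quarter $l\ge1$ is a period during which $p=R(l)>0$ and $q=R(l+1)\ge0$, with actions read modulo 4. The other two regrets are then nonpositive. Quarter 1 begins at time 1, with $p\in[16,17]$ and $q=0$. One iteration maps

$$p+iq\ \longmapsto\ (p+iq)\Big(1+\frac{i\omega_l}{p+q}\Big).\tag{9}$$

This complex form of a two-action update also appears in [12]. Let $y=(q-p)/\sqrt{p^2+q^2}$. The iteration increases $q-p$ by exactly $\omega_l$, and it increases $p^2+q^2$ by $\omega_l^2/(2-y^2)\in[\frac18,1]$.

Hence $p$ eventually becomes nonpositive. At the first such time $t_{l+1}$, write $p=-\omega_lo_{l+1}$ with $o_{l+1}\in[0,1)$. Then $R(l+2)=\omega_{l+1}o_{l+1}$, and quarter $l+1$ begins. In particular, every mixture after the first lies on $\Xi_\alpha$.

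Let $P_l$ be the value of $p$ at the start $t_l$ of quarter $l$. Put $o_1=0$ and $\tau_l=t_l-o_l$. During the quarter, $q-p=\omega_l(t-\tau_l)-P_l$. Evaluating this at $t_{l+1}$ gives the exact identity

$$\tau_{l+1}-\tau_l=(P_l+P_{l+1})/\omega_l.\tag{10}$$

The quarter has between $P_l$ and $2(P_l+P_{l+1})+1$ steps. Over it, $p^2+q^2$ moves from $[P_l^2,P_l^2+1]$ to $[P_{l+1}^2,P_{l+1}^2+1]$. Thus

$$P_l/8-1\le P_{l+1}^2-P_l^2\le2(P_l+P_{l+1})+2 .$$

Since $P_1\ge16$, it follows that $P_{l+1}-P_l\asymp1$ and $P_l\asymp l$.

Put $v=(t-\tau_l)/(\tau_{l+1}-\tau_l)$. Then $y=2v-1+O(1/l)$, and the weight on action $l+1$ is $q/(p+q)=\chi(v)+O(1/l)$. The increments of $p^2+q^2$ form a Riemann sum, so

$$P_{l+1}^2-P_l^2=\mu\,\omega_l(P_l+P_{l+1})+O(1),\qquad\mu=\int_0^1\frac{dv}{2-(2v-1)^2}.$$

Therefore $P_{l+1}-P_l=\mu\omega_l+O(1/l)$.

**Revolutions.** Let $L_n=\tau_{4n+4}-\tau_{4n}\asymp n$. By Equation 10,

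$$L_{n+1}-L_n=\Gamma+O(1/n),\qquad\Gamma=2\mu\Big(\sum_j\omega_j\Big)\Big(\sum_j\frac1{\omega_j}\Big)=\frac{8\mu(1+\alpha)^2}\alpha .$$

The four quarters divide $L_n$ in proportion to $1/\omega_j$, up to $O(1)$. Let $\bar\tau$ be the piecewise linear function with $\bar\tau(n)=\tau_{4n}$. Since $\Xi_\alpha$ is Lipschitz, $\xi_\alpha^t=\Xi_\alpha(\bar\tau^{-1}(t))+O(t^{-1/2})$.

**Smoothing.** Put $\tilde\tau(x)=\int_{x-1/2}^{x+1/2}\bar\tau$. Then $\tilde\tau=\bar\tau+O(1)$, $\tilde\tau'\asymp x$ and $\tilde\tau''=\Gamma+O(1/x)$. Define $\varphi_\alpha=\tilde\tau^{-1}$, which differs from $\bar\tau^{-1}$ by $O(t^{-1/2})$.

The derivative of $(\tilde\tau')^2-2\Gamma\tilde\tau$ is $O(1)$, so $(\tilde\tau')^2=2\Gamma t+O(\sqrt t)$ at $x=\varphi_\alpha(t)$. The formulas $\varphi_\alpha'=1/\tilde\tau'$ and $\varphi_\alpha''=-\tilde\tau''/(\tilde\tau')^3$ now give the lemma, with $\lambda_\alpha=(2\Gamma)^{-1/2}$. ■

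### A.4 Proof of Lemma 8

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put

$$G(w)=16(w_0w_1)^2\,\mathsf T_D(w_1-w_0)-16(w_2w_3)^2\,\mathsf T_D(w_3-w_2).$$

This vanishes at the uniform mixture, and $|G|\le1$ on $\Xi_1$.

**Part (a).** For $\alpha=1$, write $R^t(0)+iR^t(1)=\nu_te^{i\theta_t}$, and let $\ell(\theta)=|\cos\theta|+|\sin\theta|$. Equation 9 gives $\nu_t\asymp\sqrt t$ and

$$\delta_t:=\theta_{t+1}-\theta_t=\frac1{\nu_t\ell(\theta_t)}+O(t^{-3/2}),\qquad\nu_{t+1}-\nu_t=\frac{\delta_t}{2\ell(\theta_t)}+O(t^{-3/2}).$$

We have $s_{t+1}=f(\theta_t)$ for a function $f$ with $f(\theta+\pi)=-f(\theta)$. It is smooth on each closed quadrant and vanishes to second order on the axes. Let $\Phi$ be the primitive of $f\ell$ with $\Phi(\theta+\pi)=-\Phi(\theta)$. Then $\Phi''$ is Lipschitz, and Taylor's formula gives

$$\nu_{t+1}\Phi(\theta_{t+1})-\nu_t\Phi(\theta_t)=s_{t+1}+\int_{\theta_t}^{\theta_{t+1}}\frac{\Phi+\Phi''}{2\ell}\,d\theta+O_D(1/t).$$

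The integrand changes sign under $\theta\mapsto\theta+\pi$, so its primitive is bounded. Summing,

$$S_t=\nu_t\Phi(\theta_t)+O_D(\log2t).$$

Because $\mathsf T_D(\cos x)=\cos Dx$, the Riemann–Lebesgue lemma shows that $\Phi\to0$ pointwise as $D\to\infty$. The convergence is uniform, since $|\Phi'|\le\sqrt2$. Taking $D$ large proves (a).

**Part (b).** Since $\mathsf T_D^2=(1+\mathsf T_{2D})/2$, the same argument shows that $\int_0^1G(\Xi_1)^2$ tends to a positive limit. Call it $2b_0$, and take $D$ so large that the integral is at least $b_0$.

By Section A.3, revolution $n$ contributes at least $b_0L_n-O_D(1)$ to $\sum s_v^2$. An interval in $[1,t]$ consists of $O(\sqrt t)$ full revolutions and at most two pieces of length $O(\sqrt t)$. This proves (b). ■

### A.5 Proof of Lemma 9

Write $e(x)=e^{2\pi ix}$. We first estimate a single harmonic.

**Lemma 11** *Let $M\ge1$ and $0<|\lambda|\le M$. Let $\psi$ be $C^1$ and piecewise $C^2$ on $[t_0,\infty)$, with*

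$$|\psi'(t)-\lambda t^{-1/2}|\le M/t,\qquad|\psi''(t)+\tfrac12\lambda t^{-3/2}|\le M/t^2 .$$

*Then*

$$\int_{t_0}^te(\psi)=\frac{\sqrt t\,e(\psi(t))}{2\pi i\lambda}+O\big((M/|\lambda|)^{3/2}\,t^{1/4}\big).$$

**Proof:** Let $t_1=\max\{t_0,(2M/\lambda)^2\}\asymp(M/\lambda)^2$. For $t\le t_1$, both the integral and the main term are $O(t_1^{3/4}t^{1/4})$. For $v\ge t_1$, the hypotheses give

$$\frac1{\psi'(v)}=\frac{\sqrt v}\lambda+O(t_1),\qquad\frac{\psi''(v)}{\psi'(v)^2}=-\frac{\psi'(v)}{2\lambda^2}+O(t_1/v).$$

Substitute these into

$$2\pi i\int_{t_1}^te(\psi)=\Big[\frac{e(\psi)}{\psi'}\Big]_{t_1}^t+\int_{t_1}^t\frac{\psi''}{(\psi')^2}\,e(\psi).$$

Since $\int\psi'e(\psi)=O(1)$, the total error is $O(t_1(1+\log(t/t_1)))=O(t_1^{3/4}t^{1/4})$. ■

**Choosing $F$.** Polynomial multiples of $x^2(1-x)^2$ are dense in $L^2[0,1]$. Approximate the derivative of $x\mapsto e(\chi^{-1}(x)/4)$ by such a polynomial over $\mathbb Q(i)$. Add a small multiple of $x^2(1-x)^2$ so that its integral is exactly $i-1$. Its primitive $Q$ with $Q(0)=1$ has $Q(1)=i$, and $Q'$ and $Q''$ vanish at both ends.

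Write $Q(x)=1-x+ix+x(1-x)\tilde Q(x)$, and put

$$F(w)=\sum_{j=0}^3i^j\big(w_j+w_jw_{j+1}\tilde Q(w_{j+1})\big).$$

This vanishes at the uniform mixture. On arc $j$, the function $f_\alpha=F\circ\Xi_\alpha$ equals $i^jQ(\chi(v))$. Its Fourier coefficients have three properties.

First, $f_1(x+\frac12)=-f_1(x)$, so $f_1$ has only odd harmonics.

Second, $f_\alpha$ is $C^2$ with a third derivative bounded uniformly in $\alpha$. By Parseval and Cauchy–Schwarz, $\sum_n(1+n^2)|\hat f_\alpha(n)|=O(1)$ once $Q$ is fixed.

Third, $Q$ can be chosen so that $f_1$ is arbitrarily close to $e(\cdot)$ in the Sobolev norm $H^1$. The function $f_\alpha$ is $f_1$ composed with a piecewise linear map whose slopes tend to 1 as $\alpha\to1$. The $H^1$ norm controls the $\ell_1$ norm of the Fourier coefficients. So we can fix $Q$ such that, for large $J$, the coefficients of both $f_1$ and $f_\alpha$ are within $1/25$ in $\ell_1$ of those of $e(\cdot)$.

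It follows that $|z_t|\le2$ and

$$f_1(x)\overline{f_\alpha(x')}=\sum_{n\text{ odd},\ n'}c_{nn'}\,e(nx-n'x'),\qquad|c_{11}-1|+\sum_{(n,n')\ne(1,1)}|c_{nn'}|\le\tfrac1{10}.$$

**Part (a).** By Lemma 7,

$$Z_t=\int_{t_0}^tf_1(\varphi_1)\overline{f_\alpha(\varphi_\alpha)}+O(\sqrt t).$$

Let $\lambda_*=\lambda_1/(K+1)$. By Equation 3, harmonic $(n,n')$ has frequency

$$n\lambda_1-n'\lambda_\alpha=\lambda_*\big(n(K+1)-n'K\big).$$

Since $K$ is even and $n$ is odd, this is an odd multiple of $\lambda_*$. Its absolute value is therefore at least $\lambda_*$, the frequency of harmonic $(1,1)$.

Apply Lemma 11 to each harmonic, with $M=O(|n|+|n'|)$. The errors are summable by the second property above. With $\psi=\varphi_1-\varphi_\alpha$ and $\Lambda=1/(2\pi\lambda_*)\asymp K$, we get

$$\big|Z_t+i\Lambda\sqrt t\,e(\psi(t))\big|\le\tfrac1{10}\Lambda\sqrt t+O\big(\sqrt t+K^{3/2}t^{1/4}\big)\le\tfrac15\Lambda\sqrt t\tag{11}$$

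for $t\ge C_1K^2$, provided that $C_1$ and $J$ are large. This proves (a).

**Part (b).** We may assume $t>t_*$. By Equation 11, $\operatorname{Re}(\zeta Z_v)<0$ whenever $v\ge t_*$ and $\psi(v)$ lies, modulo 1, in a certain arc of length $1/3$.

For large $C_1$ and $v\ge t_*$, the ratio of $\psi'(v)$ to $\lambda_*v^{-1/2}$ lies in $[0.9,1.1]$. Cut $[t_*,t]$ into $O(\sqrt t/K)$ pieces on which $\psi$ increases by 1, followed by a remainder. A piece or remainder ending at $v$ has length $O(K\sqrt v)$, which is at most $v/2$ for large $C_1$. So $\psi'$ varies by a factor less than 2 on each piece, and the arc occupies at least a sixth of it.

Together with $[0,t_*]$, this gives $O(1+\sqrt t/K)$ intervals of total length at least $t_*+(t/2-t_*)^+/6\ge t/12$. Passing to integers loses at most 1 per interval. ■

### A.6 Proof of Theorem 10

Let $b=b_0/24$ and $\epsilon=\sqrt b/4$. This fixes $G$ and $d$, and constants depending on $\epsilon$ are now absolute.

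We analyze the process in which player 1 is made to stay out from iteration 2 on, while all regrets are updated as usual. We will show that regret matching then chooses to stay out on each of those iterations. By induction on time, this process is CFR itself.

**Step 1: the moves decouple.** Treat player 1's choice in item 3, including its play in the ladders, as one move. Against any opposing strategy, player 1's payoff is a sum of functions of its separate moves.

The same holds for player 2 whenever player 1 stays out. It also holds on iteration 1. There the terms in $\hat s$ cancel because the two types of stop are equally likely, and the terms in $\hat z$ cancel because $\zeta_1+\zeta_2+\zeta_3=0$.

By induction, information sets that differ only in a player's earlier moves have the same regrets and strategies. So each move is learned separately, and a player's moves are independent.

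Because of the fee, nobody kicks after iteration 1. On iteration 1, the opponent's kick adds $(0,16,0,-16)$ to the regrets of each rotor move. Hence both players' rotor moves follow $\xi_1^t$ and $\xi_\alpha^t$. Up to a term common to all its actions, ladder $j$ has the inputs $s_t$ of Lemma 8 and

$$y_t=\operatorname{Re}(\zeta_jz_t)-4q_t,$$

where $q_t$ is now the probability of running. Note that $s_1=0$, $y_1=-2$ and $|y_t|\le8$.

**Step 2: running lasts $\Theta(t_*)$ iterations.** Let $\eta=1/(2t_*)$. On iteration 1, running beats halting by $\beta=2-\eta+3(3m+1)^{-h}\in[1,3]$, so their regrets are $\beta/2$ and $-\beta/2$. Afterwards halting is better by $\eta$ on every iteration. Hence $q_t=1$ for $2\le t\le t_*$.

From time $6t_*+1$ on, halting has at least as much regret as running. The regret for running is at most $3/2$, and it then falls by at least $\eta/2$ per iteration. So $q_t=0$ for $t\ge12t_*+2$, and $\sum_tq_t\le13t_*$.

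In each ladder, therefore, $Y_t\le0$ for $t\le t_*$, and for all $t$,

$$\operatorname{Re}(\zeta_jZ_t)-52t_*\le Y_t\le\operatorname{Re}(\zeta_jZ_t).\tag{12}$$

**Step 3: every rung keeps gaining norm.** Fix a ladder, and let $E=\{t\ge2:\ Y_{t-1}\le0,\ Y_t\le0\}$. The set $E$ contains the intervals of Lemma 9(b) with their first points removed. Lemma 8(b) gives

$$\sum_{v\in E,\ v\le t}s_v^2\ \ge\ \frac{b_0t}{12}-O\Big(\sqrt t+\frac tK\Big)\ \ge\ bt-C_0$$

for large $K$ and an absolute constant $C_0$. Enlarge $C_0$ so that also $|S_t|\le\epsilon\sqrt t+C_0$. The sequences $s_t$ and $y_t$ do not depend on $B$, so we may now fix an integer $B\ge8$ with $B^2/8\ge2C_0+32(C_0+1)^2$. Define $\rho_t>0$ by

$$\rho_t^2=\frac{B^2}8+2\sum_{v\in E,\ v\le t}s_v^2 .$$

Our choices ensure that

$$\rho_t\ge\sqrt{2bt},\qquad\rho_t\ge4(|S_t|+1).\tag{13}$$

We claim that $\nu_k(t)\ge\sqrt m\,\rho_t$ for every rung and every $t$. On iteration 1, the duds make the value of each rung at most $-B/4$. All $2m$ stops then have regret at least $B/4$, which proves the claim for $t=1$.

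If $t\notin E$, the inductive step follows from monotonicity. If $t\in E$, then at both times $t-1$ and $t$ we have $g_0\ge0$ and $\nu_k\ge\sqrt m\,\rho_{t-1}$ for all $k$. Lemma 5(a) and Equation 13 give $g_k\ge\rho_{t-1}/2\ge2|S|$ at both times. Lemma 5(b) completes the step.

**Step 4: player 1 stays out.** By Step 2 and Lemma 9(a), $Y_t\le C_2K\sqrt t$ for all $t$, with $C_2$ absolute. Choose the largest $J$ for which

$$C_2K\le\tfrac15\,h\sqrt{2bm}.$$

If $h\sqrt m$ exceeds an absolute constant, then $K\asymp h\sqrt m$ and $J$ is as large as the preceding steps require. By Equation 13, $g_0(t)\ge-h\sqrt m\,\rho_t/5$. Applying Lemma 5(a) along the ladder gives

$$g_h(t)\ge\min\Big\{\frac{\rho_t}2,\ g_0(t)+\frac{h\sqrt m\,\rho_t}{\sqrt2}\Big\}=\frac{\rho_t}2 .$$

So $V_h(t)=|S_t|-g_h(t)<0$ for all $t$, in all three ladders.

Now consider the choice between staying out and entering. On iteration 1, staying out has value $3B$, and each ladder has value in $[-B,0)$. The uniform mixture therefore has some value $\bar v\in[0,B)$. On later iterations, staying out has value 0. At time $t$, its regret is $3B-\bar v>0$, while the regret for entering a ladder is $V_h(t)-\bar v<0$. Regret matching thus stays out, as required.

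**Step 5: the gap.** By Step 1, each player's total regret is the sum of the regrets of its moves. By Lemma 2, every move that consists of a single decision contributes a nonnegative amount.

For its last move, player 1 could have entered any ladder and waited for the prize. Every complex $Z$ satisfies $\max_j\operatorname{Re}(\zeta_jZ)\ge|Z|/2$. Equations 1 and 12 give

$$T\operatorname{gap}(\bar\sigma^T)\ \ge\ \tfrac12|Z_T|-52t_*-B .$$

By Lemma 9(a), the right side is $\Omega(K\sqrt T)=\Omega(h\sqrt{mT})$ once $T$ exceeds a sufficiently large multiple of $K^2$.

Finally, $F$, $G$, $d$, $B$ and the fee are absolute. So player 2 has $O(1)$ information sets, and player 1 has $O(1)$ information sets together with $O(1)$ copies of each ladder. Payoffs are bounded, and they depend on $h$ and $m$ only through the rationals $\alpha$ and $\eta$, which have $O(\log K)$ bits. ■
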